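# THE SHARP WORST-CASE THRESHOLD FOR DETERMINISTIC PHASES IN INCOHERENT DICTIONARIES OF BOUNDED NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study basis pursuit for vectors with a uniformly random support and an arbitrary fixed phase pattern. Consider real or complex dictionaries with $N$ columns, squared spectral norm at most a constant $\Lambda$, and coherence at most $(\log N)^{-\kappa}$ for some $\kappa>1$. For $p<1/2$ and large $N$, we prove that vectors with up to $pN$ nonzero entries are recovered with high probability if $\Lambda\Delta(p)<1$, where $\Delta$ is an explicit function. If $\Lambda\Delta(p)>1$, recovery fails for some dictionary in this class and some sign pattern. For dictionaries of bounded norm, this removes the logarithmic loss from the guarantee of Li, Oymak and Hassibi and determines the optimal constant. The function $\Delta$ is strictly larger than the Donoho–Tanner function, so deterministic phases have a cost that is invisible in order-wise bounds.

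***Index Terms*—** basis pursuit, incoherent dictionary, deterministic phases, phase transition, dual certificate

## 1. INTRODUCTION

Let $\Phi\in\mathbb C^{d\times N}$ have unit-norm columns and coherence $\mu$. Basis pursuit [1] estimates a sparse vector $x$ from $\Phi x$ by solving

$$\min\|\tilde x\|_1\quad\text{subject to}\quad\Phi\tilde x=\Phi x.\tag{P1}$$

We ask how many nonzero entries (P1) tolerates when the support is random and the phases are fixed in advance.

**Background:** Guarantees for random supports with random phases were given in [2, 3, 4]. Li, Oymak and Hassibi [5] extended the guarantee of [3] to every fixed phase pattern. For $N=2d$, these results allow at most $O(d/\log d)$ nonzero entries.

Chen et al. recently reached linear sparsity in two settings. In [6] the phases are arbitrary, but the matrix consists of random rows of a bounded unitary matrix and the constant is not sharp. In [7] the threshold is sharp and equals the Gaussian one of Donoho and Tanner [8], but the phases are random and the row-space projection must be nearly flat.

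**Contributions:** Let $\gamma$ be a standard normal variable. For $0<p<1/2$, define

$$\Delta(p)=\min_{r>0}\max_{b\in\mathbb R}\Big\{p\big(1+(r+b)^2\big)+(1-p)\,\mathbb E\big(|\gamma-b|-r\big)_+^2-b^2\Big\}.\tag{1}$$

Fixing $b=0$ gives the real Donoho–Tanner function $\Delta_0(p)$.

Theorem 6.1 concerns dictionaries with $\|\Phi\|_2^2\le\Lambda$ and $\mu\le(\log N)^{-\kappa}$, where $\Lambda$ and $\kappa>1$ are fixed and $N$ is large. If $\Lambda\Delta(p)<1$, then for every fixed complex phase pattern, (P1) succeeds on a random support of size at most $pN$ with probability at least $1-2e^{-c/\mu}$.

Theorem 6.2 shows that $\Delta$ cannot be replaced by a smaller function. The extremal examples are real tight frames whose null space contains the sign pattern. For spikes and Walsh functions with $d$ a power of four, numerical evaluation of (1) puts the threshold for the worst fixed pattern at about $0.333d$ nonzero entries. With random signs it is about $0.386d$, and with random complex phases about $0.458d$ [7].

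The proof in [5] balances the prescribed entries of the dual vector by negative entries elsewhere, so that each has mean zero. We optimize this idea: the variable $b$ in (1) is the multiplier of the mean-zero constraint.

The overall plan parallels [7]. One iteration serves both sides of the threshold, its error is controlled over the whole null space, and two support densities are compared. The iteration is of the divergence-free type of [9, 10]; see [11] for flat matrices without random signs. Repeated thresholding of a residual and the final comparison and concentration steps have counterparts in [6]. The main new ingredients are a Gaussian approximation that needs no sign symmetry and only small entries (Lemma 4.3), a martingale construction for complex phases (Lemmas 5.2 and 5.3), and a passage from most coordinates to all of them (Lemma 5.5).

## 2. BACKGROUND AND NOTATION

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The positive part of a number or a Hermitian matrix $A$ is $A_+$. Derivatives and $\mathrm{Cov}$ are taken over the reals, with $\mathbb C=\mathbb R^2$. Complex Gaussian vectors need not be circular. The variables $\gamma,\gamma'$ are independent standard normals, and $\mathrm{clip}_r$ is the projection onto $[-r,r]$. For $u\in\mathbb C$, put

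$$u^-=(|u|-\mathrm{Re}\,u)/2.$$

This function is 1-Lipschitz, and $0\le u^-\le|u|$.

**Definition 2.1.** *A dictionary is a matrix $\Phi=[\varphi_1,\dots,\varphi_N]$ with unit-norm columns. Its coherence is $\mu=\max_{i\ne j}|\varphi_i^*\varphi_j|$, and its Gram matrix is $G=\Phi^*\Phi$. It is a tight frame if $\Phi\Phi^*=(N/d)I$.*

**Lemma 2.2.** *Let $0<p<1/2$, and let $\omega$ be a Bernoulli($p$) variable independent of $\gamma$. There are $r,b>0$ such that $Y=Y_{r,b}:=r\omega+(1-\omega)\,\mathrm{clip}_r(\gamma-b)$ satisfies*

$$\mathbb EY=0,\qquad\mathbb E\gamma Y=\mathbb EY^2=1-\Delta(p).$$

*Moreover, $\Delta_0(p)<\Delta(p)<1$.*

*Proof.* Let $\mathcal C_r\subset L^2$ consist of the functions of $(\gamma,\omega)$ that take values in $[-r,r]$ and equal $r$ when $\omega=1$. Its nearest point to $\gamma-b$ is $Y_{r,b}$, and the expression in braces in (1) equals $\mathbb E(\gamma-b-Y_{r,b})^2-b^2$. This is at most $\mathbb E(\gamma-Y')^2$ for every centered $Y'\in\mathcal C_r$, with equality if $Y'=Y_{r,b}$.

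As $b$ goes from $0$ to $\infty$, $\mathbb EY_{r,b}$ goes from $pr$ to $(2p-1)r$, so it vanishes for some $b>0$. Hence $\Delta(p)$ is the squared distance from $\gamma$ to the closed convex cone of centered elements of $\bigcup_{r\ge0}\mathcal C_r$. The nearest point $Y$ satisfies $\mathbb EY(\gamma-Y)=0$. It is nonzero because $\mathbb E\gamma Y_{r,b}>0$ whenever $r>0$.

Likewise, $\Delta_0(p)$ is the squared distance to the whole cone $\bigcup_{r\ge0}\mathcal C_r$. The unique nearest point there is some $Y_{r,0}$ with $r>0$, which is not centered. □

## 3. PREVIOUS WORK

The result that we sharpen is Theorem 6.1 of [5].

**Theorem 3.1** (Li, Oymak, Hassibi)**.** *Fix a dictionary with $N\ge32$ and a phase pattern. There is an absolute constant $C$ such that, if $m\ge2$, $s\ge1$ and*

$$\sqrt{\mu^2ms\log N}+\frac mN\|\Phi\|_2^2\le C,$$

*then (P1) recovers the vectors with these phases on a random support of size $m$ with probability at least $1-N^{-s}$.*

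When $N/d$ stays bounded away from one, the Welch bound gives $\mu^2\ge c/N$, so the first term forces $m=O(N/\log N)$. Our Theorem 6.1 replaces that term by a condition that does not involve $m$, and replaces the second term by its optimal form. Unlike Theorem 3.1, it requires bounded norm and large $N$.

The closest sharp result is Theorem 1 of [7], which we state in the real case.

**Theorem 3.2** (Chen, Zhang, Ji, Dong, Liu)**.** *Let $\Phi$ have full row rank and row-space projection $\Pi$. Suppose that the columns of $\Pi-(d/N)I$ have $\ell_4$ norm $O(N^{-1/4})$, and that $d/N\to\delta$ and $m/N\to p$ with $\delta,p\in(0,1)$. For a random support of size $m$ and independent uniform signs, with probability tending to one, (P1) succeeds if $\delta>\Delta_0(p)$ and fails if $\delta<\Delta_0(p)$.*

Theorem 6.2 shows that this conclusion can be false for fixed signs. Theorem 6.1 gives the curve that holds for all fixed phases. It needs only polylogarithmically small coherence, and the dictionary need not be tight.

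## 4. CONCENTRATION INEQUALITIES

Let $w,w'$ be independent standard Gaussian vectors. We use the following facts about functions of $w$.

- **Concentration and Poincaré inequality** [12]. A real $L$-Lipschitz $f$ satisfies $\mathbb P\{f>\mathbb Ef+Ls\}\le e^{-s^2/2}$. A locally Lipschitz $f$ satisfies $\mathrm{Var}f\le\mathbb E\|\nabla f\|_2^2$.
- **Maurey–Pisier inequality** [13]. For vector-valued Lipschitz $f$ and convex $\Psi$, $\mathbb E\Psi(f-\mathbb Ef)\le\mathbb E\Psi(\frac\pi2\nabla f(w)w')$. In particular, $\mathbb E(f-\mathbb Ef)^4\le C\,\mathbb E\|\nabla f\|_2^4$ for real $f$.
- **Covariance identity** [14]. With $w_s=sw+\sqrt{1-s^2}\,w'$, we have $\mathrm{Cov}(f_1,f_2)=\int_0^1\mathbb E\langle\nabla f_1(w_s),\nabla f_2(w)\rangle\,ds$.
- **Second-order Poincaré inequality** [15]. The total variation distance between a real $C^2$ function $f(w)$ and the normal law with the same mean and variance is at most $2\sqrt5\,(\mathbb E\|\nabla f\|_2^4\;\mathbb E\|\nabla^2f\|_2^4)^{1/4}/\mathrm{Var}f$.

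The next two lemmas concern a sequence of problems with $n$ coordinates, where $n$ need not grow. Bounds are uniform along the sequence, and $o(n)$ means $n$ times a null sequence. A limit holds *at typical indices* if it holds uniformly after $o(n)$ indices are discarded. By Markov's inequality, nonnegative numbers with sum $o(n)$ tend to zero at typical indices.

**Definition 4.1.** *A possibly random square matrix $A$ of order $O(n)$ is diffuse if $\|A\|_2$ is bounded by a constant and $\mathbb E\sum_{i,j}|A_{ij}|^4=o(n)$.*

A deterministic matrix of bounded norm is diffuse exactly when $A_{ij}\to0$ at typical $i,j$. Since $\sum|A_{ij}|^4\le\|A\|_2^2\|A\|_F^2$, it suffices that $\|A\|_F^2=o(n)$. If $A$ is diffuse and $\sum|A'_{ij}|^4=O(n)$, as holds when $A'$ has bounded norm, then Cauchy–Schwarz gives

$$\mathbb E\|A\circ A'\|_F^2=o(n).\tag{2}$$

**Lemma 4.2.** *Let $A_0,\dots,A_k$ be real, deterministic and diffuse, with $k$ fixed. Let $D_1,\dots,D_k$ be real diagonal matrices that are $C^1$ functions of $w$, have bounded entries, are $O(1)$-Lipschitz in Frobenius norm, and satisfy $\|\mathbb ED_l\|_F^2=o(n)$. Then $M=A_0D_1A_1\cdots D_kA_k$ is diffuse. The same holds for block diagonal $D_l$ with $2\times2$ blocks.*

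*Proof.* We use induction on $k$, the case $k=0$ being trivial. Write $M=L_lD_lR_l$, and let $J_l$ be the Jacobian of the diagonal of $D_l$. Since $J_l$ has bounded norm,

$$\|\nabla M_{ij}\|_2^2\le C\sum_{l,a}(L_l)_{ia}^2(R_l)_{aj}^2.$$

The row and column sums of $R_l\circ R_l$ are bounded. By Cauchy–Schwarz and the induction hypothesis,

$$\sum_{i,j}\mathbb E(M_{ij}-\mathbb EM_{ij})^4\le C\sum_l\mathbb E\sum_{i,a}(L_l)_{ia}^4=o(n).$$

For the mean, write $R_1=Q_lD_lR_l$ for $l\ge2$. The covariance identity gives

$$\mathbb E[D_1R_1]=\mathbb ED_1\,\mathbb ER_1+\sum_{l\ge2}\int_0^1\mathbb E\Big[\Big(Q_l\circ\big(J_1(w_s)J_l(w)^T\big)\Big)R_l\Big]ds.$$

Each $Q_l$ is diffuse by induction, so (2) yields $\|\mathbb EM\|_F^2=o(n)$. Thus $M$ is diffuse.

A block diagonal matrix equals $D'+D''\Pi$, with $D',D''$ diagonal and $\Pi$ a fixed permutation. Expanding the product and absorbing $\Pi$ into the $A_l$ proves the last claim. □

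We apply this to an iteration in $\mathbb R^n$ or $\mathbb C^n$. Let $g=(g_1,\dots,g_n)$ consist of independent standard Gaussian vectors of a fixed dimension. Let $z^0,\zeta^0,\zeta^1,\dots$ be centered Gaussian vectors with covariances of bounded norm, independent of each other and of $g$. Let $B$ be deterministic and diffuse. Let $F^t(z,g)=(F_j^t(z_j,g_j))_j$, where the $F_j^t$ are $C^2$ with uniformly bounded first and second derivatives. Define

$$\xi^t=F^t(z^t,g)-\mathbb EF^t(z^t,g),\qquad z^{t+1}=B\xi^t+\zeta^t.\tag{3}$$

Let $\hat z^t$ be a centered Gaussian vector, independent of $g$, with $\mathrm{Cov}\,\hat z^t=\mathrm{Cov}\,z^t$. Call step $t$ *balanced* if $\mathbb E\nabla_zF_j^t(\hat z_j^t,g_j)\to0$ at typical $j$.

**Lemma 4.3.** *Fix $t$, and suppose that all steps before $t$ are balanced.*

*(i) At typical $i,j$, the quadratic Wasserstein distance between $(z_i^t,z_j^t,g_i,g_j)$ and $(\hat z_i^t,\hat z_j^t,g_i,g_j)$ tends to zero.*

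*If step $t$ is also balanced, then:*

*(ii) $\mathrm{tr}(A\,\mathrm{Cov}\,\xi^t)=o(n)$ for every real deterministic diffuse $A$.*

*(iii) $\|\mathrm{Cov}\,\xi^t-\mathrm{Cov}\,F^t(\hat z^t,g)\|_F^2=o(n)$.*

*Proof.* The vectors in (3) are centered $O(1)$-Lipschitz functions of one standard Gaussian vector $w$ containing $g$. Thus their covariances have bounded norm and their coordinates are uniformly subgaussian. Call a centered $O(1)$-Lipschitz vector $X$ *regular* if, at typical $j$,

$$\mathbb E\|\nabla^2X_j\|_2^4\to0\quad\text{and}\quad\max_i\|\mathrm{Cov}(X_j,g_i)\|_2\to0,$$

where the Hessian condition applies to each real component.

Take a fixed number of typical coordinates of regular vectors and a fixed number of the $g_i$. Along a subsequence where their covariances converge, apply the second-order Poincaré inequality to each linear combination. It shows that the limit is jointly Gaussian, with the first group independent of the second. Second moments converge by subgaussianity. Hence (i) holds whenever $z^t$ is regular.

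The vector $z^0$ is regular. Suppose that $z^0,\dots,z^t$ are regular and steps $0,\dots,t$ are balanced. Let $D_s$ be block diagonal with blocks $\nabla_zF_j^s(z_j^s,g_j)$. By (i), $\|\mathbb ED_s\|_F^2=o(n)$. For deterministic diffuse $A$, Lemma 4.2 shows that

$$M_t=A,\qquad M_s=AD_tBD_{t-1}B\cdots D_{s+1}B\quad(s<t)$$

are diffuse.

Put $X=A\xi^t$. By the chain rule, $\partial X_j/\partial g_i=\sum_s(M_s)_{ji}\nabla_gF_i^s$. The second derivative in a direction $y$ is

$$\nabla^2X_j[y,y]=\sum_{s,i}(M_s)_{ji}\,\nabla^2F_i^s[J_{s,i}y,J_{s,i}y],$$

where $J_{s,i}$ is the Jacobian of $(z_i^s,g_i)$. Since $\sum_i\|J_{s,i}y\|_2^2\le C\|y\|_2^2$, both derivatives have norm at most $C\sum_s\max_i\|(M_s)_{ji}\|_2$. Also $\mathrm{Cov}(X_j,g_i)=\mathbb E\,\partial X_j/\partial g_i$. Therefore $X$ is regular. Taking $A=B$ shows that $z^{t+1}$ is regular, which proves (i).

The trace in (ii) is $\sum_j\mathbb E\langle F_j^t(z_j^t,g_j),X_j\rangle$, with real inner products, and its terms are bounded. At typical $j$ we may replace $(z_j^t,X_j)$, with error $o(1)$, by a Gaussian pair with the same covariance that is independent of $g_j$. Gaussian integration by parts and balance then show that the term tends to zero.

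For (iii), the difference $A$ of the two covariances is diffuse by (i). Apply (ii) with this $A$ to $\xi^t$, and also to step zero of the iteration that starts from $\hat z^t$ and uses $F^t$. Subtracting gives $\mathrm{tr}\,A^2=o(n)$. □

The last lemma of this section measures errors against the null space. Define

$$\mathcal Z=\{u\in\ker\Phi:\|u\|_1\le1\},\qquad\|e\|_*=\max_{u\in\mathcal Z}\mathrm{Re}\,e^*u.$$

Then $\|e\|_*\le\|e\|_\infty$. Since $\|Ge\|_*=0$, we also have $\|e\|_*=\|(G-I)e\|_*$.

**Lemma 4.4.** *Fix $\Lambda\ge1$ and $\kappa>1$. There are $a,c,C>0$ with the following property. Let $\|\Phi\|_2^2\le\Lambda$ and $\mu\le(\log N)^{-\kappa}$. Fix $L,\theta>0$ and $0<\nu\le c\theta$. If $e(w)\in\mathbb C^N$ is $L$-Lipschitz and $\|(|e_j|-\theta)_+\|_{L^2}\le\nu$ for every $j$, then, as $N\to\infty$,*

$$\mathbb E\|e\|_*\le2\theta+\nu+CL(\nu/\theta)^a+o(1).$$

*Proof.* Put $\ell=\log N$ and $B=G-I$, so that $\|B\|_2\le\Lambda$. Let $W(\sigma)$ be the supremum of $\mathbb E\|X(w)\|_*$ over real-linear maps $X$ of norm at most one whose coordinate maps $X_j$ have norm at most $\sigma$. The Gaussian maximal inequality gives $W(\sigma)\le3\sigma\sqrt\ell$. We first show that, for $N\ge3$ and any $e,L,\theta,\nu$ satisfying the Lipschitz and tail assumptions,

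$$\mathbb E\|e\|_*\le2\theta+\nu+2\Lambda L\,W\Big(\frac{\nu+3L\mu\sqrt\ell}{\theta}\Big)+\frac{\Lambda L}N.\tag{4}$$

Let $\tilde e_j=\mathrm{sgn}(e_j)(|e_j|-2\theta)_+$. Then $\|e-\tilde e\|_\infty\le2\theta$ and $\|\mathbb E\tilde e\|_\infty\le\nu$. The Jacobian $J$ of $\tilde e$ has norm at most $L$, and its rows vanish where $|e_i|<2\theta$. The Maurey–Pisier inequality gives

$$\mathbb E\|\tilde e-\mathbb E\tilde e\|_*\le\tfrac\pi2\,\mathbb E\|BJw'\|_*.$$

Given $w$, the map $BJ/(\Lambda L)$ has norm at most one. Its $j$th coordinate map has norm at most $R_j/(\Lambda\theta)$, where

$$R_j^2=\sum_i|B_{ji}|^2(|e_i|-\theta)_+^2.$$

The function $R_j$ is $L\mu$-Lipschitz and has mean at most $\Lambda\nu$. Hence $\max_jR_j\le\Lambda\nu+3L\mu\sqrt\ell$ except with probability $N^{-7/2}$. Using $W(1)\le3\sqrt\ell$ on the exceptional event proves (4).

Now set $a=\min\{(\kappa-1)/3,1/2\}$ and $\sigma_0=\ell^{-1/2-a}$. Let $\sigma_1$ be a small constant, and let $\sigma_0\le\sigma\le\sigma_1$. Apply (4) to the maps defining $W(\sigma)$, with $L=1$ and $\theta=\sigma^a\ge\ell^{-a}$. Gaussian tails allow $\nu=\sigma^3$. Then $\nu/\theta\le\sigma^2/2$, and $3\mu\sqrt\ell/\theta\le\sigma_0/2$ for large $N$. Thus

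$$W(\sigma)\le4\sigma^a+2\Lambda W(\max\{\sigma^2,\sigma_0\}),\qquad W(\sigma_0)\le3\ell^{-a}\le3\sigma^a.$$

Require also $2\Lambda\sigma_1^a\le1/2$. Induction on the number of squarings needed to bring $\sigma$ below $\sigma_0$ gives $W(\sigma)\le(8+6\Lambda)\sigma^a$.

For the fixed parameters of the lemma, the argument of $W$ in (4) is eventually at most $2\nu/\theta$. Taking $c=\sigma_1/2$ completes the proof. □

## 5. $\ell_1$-DUALITY

Multiplying the columns of $\Phi$ by the prescribed phases changes neither its norm nor its coherence. We therefore work with positive signals. Put

$$\Xi(T)=\max_{u\in\mathcal Z}\sum_{j\in T}u_j^-.$$

**Lemma 5.1.** *Let $x$ be positive on $T$ and zero elsewhere. For every $u\in\ker\Phi$,*

$$\|x+u\|_1-\|x\|_1\ge\|u\|_1-2\sum_{j\in T}u_j^-\ge(1-2\Xi(T))\|u\|_1.$$

*If the middle expression is negative for some $u\in\ker\Phi$, then $x$ does not solve (P1).*

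*Proof.* The middle expression is the directional derivative of the convex function $\|\cdot\|_1$ at $x$ in the direction $u$. □

For the rest of this section, fix $p<1/2$ and $\Lambda\ge1$ with $\Lambda\Delta(p)<1$. Choose a smooth $\chi:\mathbb R\to[0,1]$ with bounded derivatives, a function $\eta:\mathbb R\to[-1,1]$, and $\varepsilon>0$. Writing $Y^\circ=\chi(\gamma')+(1-\chi(\gamma'))\eta(\gamma)$, we require

$$\begin{gathered}p':=\mathbb P\{\chi(\gamma')=1\}\ge p+\varepsilon,\qquad\mathbb EY^\circ=0,\qquad\tau:=\mathbb E\gamma Y^\circ>0,\\(\Lambda-1)V<1,\quad\text{where }V:=\frac{\mathbb E(Y^\circ)^2+2\varepsilon^2}{\tau^2}-1.\end{gathered}\tag{5}$$

Such a choice exists by Lemma 2.2. Take $\chi$ slightly above the indicator of a half-line of Gaussian measure $p$. Take $\eta=\mathrm{clip}_r(\cdot-b')/r$, with $b'$ near $b$ chosen to restore mean zero, and take $\varepsilon$ small. Then $V$ is as close as we wish to $\Delta(p)/(1-\Delta(p))$, which gives the last inequality.

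Write $\mathbb E\eta(\gamma)=-\alpha$ and $\rho=\mathbb E\gamma\eta(\gamma)$. Then $0<\alpha<1$ and $\tau=(1-\mathbb E\chi(\gamma'))\rho$.

Let $g_j=(g_j',g_j'')\in\mathbb R\times\mathbb C$ be independent standard Gaussian vectors in $\mathbb R^3$. Put $\chi_j=\chi(g_j')$ and

$$K_j=\{\chi_j+\varepsilon g_j''+(1-\chi_j)y:\ y\in\mathbb C,\ |y|\le1\}.$$

We seek a dual vector $h$ with $\varphi_j^*h$ close to $K_j$ for all $j$. Here $\chi_j$ is a smoothed support indicator. The perturbation $\varepsilon g_j''$ will produce a strict margin.

In a complex dictionary, the noise in (3) can have a different covariance at each coordinate. The next lemma shows that no covariance is worse than the real one. Its proof uses a value function in the manner of Burkholder [16].

**Lemma 5.2.** *Let $Z$ be a centered Brownian motion in $\mathbb C$, with any covariance satisfying $\mathbb E|Z_1|^2=1$. There is a real predictable process $\sigma$ such that $y=-\alpha+\int_0^1\sigma_t\,dZ_t$ satisfies*

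$$|y|\le1,\qquad\mathbb E\int_0^1\sigma_t\,dt=\rho,\qquad\mathbb E|y|^2=\alpha^2+\mathbb E\int_0^1\sigma_t^2\,dt\le\mathbb E\eta(\gamma)^2.$$

*Proof.* Call a square-integrable $\sigma$ admissible if $|y|\le1$. We first find, for each $\lambda>0$, an admissible $\sigma$ with

$$\mathbb E\int_0^1\sigma_t\,dt-\lambda\mathbb E|y|^2\ge\rho-\lambda\mathbb E\eta(\gamma)^2.\tag{6}$$

For $0\le t\le1$ and $|r|\le1$, define

$$\psi(s)=\max_{|r|\le1}(sr-\lambda r^2),\quad H(t,s)=\mathbb E\psi(s+\sqrt{1-t}\,\gamma),\quad U(t,r)=\inf_s\,(H(t,s)-sr).$$

The function $U$ is bounded and upper semicontinuous. It equals $-\lambda r^2$ when $t=1$ or $|r|=1$. For $t<1$,

$$H_{ss}=(2\lambda)^{-1}\,\mathbb P\{|s+\sqrt{1-t}\,\gamma|<2\lambda\}$$

is positive and decreasing in $|s|$, and $H_s(t,\cdot)$ is an odd bijection onto $(-1,1)$.

For $t<1$ and $|r|<1$, let $s$ solve $H_s(t,s)=r$, and put $\sigma(t,r)=H_{ss}(t,s)$. In this region $U$ and $\sigma$ are smooth and even in $r$, with

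$$U_t=-\sigma/2,\qquad U_{rr}=-1/\sigma,\qquad U_r/r=-s/r\ge-1/\sigma.$$

The inequality holds because $r=\int_0^sH_{ss}\ge s\sigma$ for $r>0$. Thus both eigenvalues of the Hessian of $y\mapsto U(t,|y|)$ are at least $-1/\sigma$.

Solve $dy_t=\sigma(t,|y_t|)\,dZ_t$ from $y_0=-\alpha$, and stop at time one or on reaching the unit circle. The coefficient is bounded and locally Lipschitz before that time. By Itô's formula, $U(t,|y_t|)$ has drift at least $-\sigma/2-\sigma/2=-\sigma$. Localization and the reverse Fatou lemma show that the left side of (6) is at least $U(0,\alpha)$. Choosing $r=-\eta(\gamma)$ in the definition of $\psi(s-\gamma)$ gives

$$H(0,s)\ge s\alpha+\rho-\lambda\mathbb E\eta(\gamma)^2\quad\text{for all }s.$$

This proves (6).

The admissible processes form a weakly compact convex set. Hence the pairs $(s_1,s_2)$ with $s_1\le\mathbb E\int\sigma$ and $s_2\ge\mathbb E|y|^2$ for some admissible $\sigma$ form a closed convex set. It contains $(\rho,\mathbb E\eta(\gamma)^2)$. Otherwise a strictly separating line, tilted slightly if parallel to an axis, would contradict (6). Finally, multiplying $\sigma$ by a constant in $(0,1]$ makes $\mathbb E\int\sigma=\rho$ and preserves the other conditions. □

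Fix $\vartheta$ with $(\Lambda-1)V<\vartheta<1$. We now build one step of (3).

**Lemma 5.3.** *Let $\hat z\in\mathbb C^n$ be centered Gaussian and independent of $g$, with $\mathbb E\hat z\hat z^*-(\Lambda-1)VI$ diffuse. Call $j$ active if $\mathbb E|\hat z_j|^2\le\vartheta$; typical indices are active. There are smooth maps $\eta_j$ from $\mathbb C$ to the closed unit disc, with first and second derivatives bounded in terms of $\vartheta$, for which the following holds. Put*

$$F_j(z,g_j)=\tau^{-1}\big(\chi_j+\varepsilon g_j''+(1-\chi_j)\eta_j(z)\big)-z$$

*for active $j$, and $F_j=0$ otherwise. Then, evaluated at $(\hat z,g)$,*

$$\mathbb EF_j=0,\qquad\mathbb E\nabla_zF_j=0,\qquad\|(\mathbb EFF^*-VI)_+\|_F^2=o(n).$$

*Proof.* Discard the inactive indices. Let $z'$ have independent circular Gaussian entries of variances $1-\mathbb E|\hat z_j|^2$, independent of everything else. Using an independent Brownian bridge, construct a Brownian motion $Z$ with $Z_1=\hat z+z'$. Apply Lemma 5.2 to each coordinate $Z^j$, in its own filtration, to obtain $\sigma^j$ and $y_j$.

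Define $\eta_j(\hat z_j)=\mathbb E[y_j\mid\hat z]$. This is the convolution of a disc-valued function with the density of $z_j'$, which gives the derivative bounds. Its mean is $-\alpha$. Gaussian integration by parts and the Itô isometry give

$$\mathbb E\nabla\eta_j(\hat z_j)=\mathrm{Cov}(y_j,Z_1^j)\,(\mathrm{Cov}\,Z_1^j)^{-1}=\rho I_2.$$

The first two claims follow.

Put $\bar\sigma_t^j=\mathbb E\sigma_t^j$ and

$$\tilde F_j=\tau^{-1}\big(\chi_j+\varepsilon g_j''+(1-\chi_j)y_j\big)-\rho^{-1}\int_0^1\bar\sigma_t^j\,dZ_t^j.$$

Since $\int\bar\sigma^j=\rho$, we have $F=\mathbb E[\tilde F\mid\hat z,g]$. Hence $\mathbb EFF^*\preceq\mathbb E\tilde F\tilde F^*$. Expanding the square and using Lemma 5.2 gives

$$\mathbb E|\tilde F_j|^2\le V+1-\rho^{-2}\int_0^1(\bar\sigma_t^j)^2dt\le V.$$

Averaging $\tilde F_j$ over $g_j$ leaves $\rho^{-1}\int(\sigma^j-\bar\sigma^j)\,dZ^j$. Therefore, for $i\ne j$,

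$$(\mathbb E\tilde F\tilde F^*)_{ij}=\rho^{-2}\,(\mathbb E\hat z\hat z^*)_{ij}\int_0^1\mathrm{Cov}(\sigma_t^i,\sigma_t^j)\,dt.$$

For two jointly Gaussian families, the maximal correlation between square-integrable functions equals that between linear functionals [17]. For the paths $Z^i$ and $Z^j$, it is at most $2\|\mathrm{Cov}(\hat z_i,\hat z_j)\|_2/(1-\vartheta)$. This also bounds the modulus of the last integral, because $\mathbb E\int(\sigma^j)^2\le1$.

By (2), the off-diagonal part $E$ of $\mathbb E\tilde F\tilde F^*$ has $\|E\|_F^2=o(n)$. Since $\mathbb EFF^*-VI\preceq E$, monotonicity of eigenvalues proves the last claim. □

Fix $\theta>0$ and an integer $k\ge1$. Let $\nu_k$ be the supremum of $\|(\tau|z|/k-\theta)_+\|_{L^2}$ over centered complex Gaussian $z$ with $\mathbb E|z|^2\le1$. Then

$$0<\nu_k\le Ce^{-ck^2},\tag{7}$$

with $c,C$ depending on $\theta,\tau$. Let $\mathcal H$ be the convex set of centered $L$-Lipschitz maps $g\mapsto h(g)\in\mathbb C^d$. Here $L=C_0^k$, and $C_0$ is a large constant depending only on $p,\Lambda$. Define

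$$q_j(h)=\Big(\big\|(\mathrm{dist}(\varphi_j^*h,K_j)-\theta)_+\big\|_{L^2}-\nu_k\Big)_+.$$

The functions $q_j$ are convex and uniformly bounded on $\mathcal H$. Each is 1-Lipschitz as a function of $\varphi_j^*h\in L^2$.

**Lemma 5.4.** *Along any sequence of dictionaries with $n$ columns, $\|\Phi\|_2^2\le\Lambda$ and $\mu\to0$, we have $\inf_{h\in\mathcal H}\frac1n\sum_jq_j(h)\to0$.*

*Proof.* Run (3) with the diffuse matrix $B=G-I$. Let $z^0$ have independent circular entries of variance $(\Lambda-1)V$. We maintain the property that $\mathbb Ez^t(z^t)^*-(\Lambda-1)VI$ is diffuse.

Given this property at time $t$, take $F^t$ from Lemma 5.3, so that step $t$ is balanced. Put $\Sigma_t=\mathbb E\xi^t(\xi^t)^*$, and let $\zeta^t$ be circular Gaussian with

$$\mathbb E\zeta^t(\zeta^t)^*=B(VI-\Sigma_t)_+B+V(\Lambda G-G^2)\succeq0.$$

Then

$$\mathbb Ez^{t+1}(z^{t+1})^*=(\Lambda-1)VI+(\Lambda-2)VB+B(\Sigma_t-VI)_+B.$$

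The map $A\mapsto\|A_+\|_F$ is 1-Lipschitz. By Lemmas 4.3(iii) and 5.3, the last term therefore has squared Frobenius norm $o(n)$. The property thus holds at time $t+1$.

Set

$$h=\frac\tau k\,\Phi\sum_{t<k}\mathbb E[\xi^t\mid g].$$

The Lipschitz constants $L_t$ of $z^t$ in $g$ satisfy $L_0=0$ and $L_{t+1}\le C(L_t+1)$, with $C$ depending only on $p,\Lambda$. Hence $h\in\mathcal H$.

At typical $j$, all the points $y_j^t=\tau(F_j^t(z_j^t,g_j)+z_j^t)$ lie in $K_j$, and $\mathbb EF_j^t(z_j^t,g_j)\to0$ by Lemma 4.3(i). Since $G\xi^t=\xi^t+z^{t+1}-\zeta^t$, the sum telescopes. The vectors $z^0$ and $\zeta^t$ vanish under conditioning on $g$, leaving

$$\varphi_j^*h=\mathbb E\Big[\frac1k\sum_{t<k}y_j^t\Bigm|g\Big]+\frac\tau k\,\mathbb E[z_j^k\mid g]+o(1).$$

The first term lies in the convex set $K_j$. Jensen's inequality and Lemma 4.3(i) now give $q_j(h)\to0$ at typical $j$. The other indices contribute $o(n)$. □

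A few exceptional coordinates could still carry a null vector, so we must eliminate them.

**Lemma 5.5.** *Under the assumptions of Lemma 5.4, $\inf_{h\in\mathcal H}\max_jq_j(h)\to0$.*

*Proof.* Apply Lemma 5.4 to the worst subdictionary of each member of the sequence. This gives $\bar q=o(1)$ such that every nonempty set $I$ of columns admits a map in $\mathcal H$, depending only on $g_I$, with $\sum_{j\in I}q_j\le\bar q|I|$.

By the minimax theorem for finitely many convex functions, it suffices to bound $\inf_h\sum_j\pi_jq_j(h)$ uniformly over probability vectors $\pi$. Order the columns so that $\pi_1\ge\pi_2\ge\cdots$. Then $\pi$ is a mixture of uniform distributions on initial segments. We construct one map that is good on every initial segment.

Fix an integer $M$ and $i\in\{0,\dots,M-1\}$. Put $n_{-1}=0$ and $n_l=2^{i+lM}$ for $l\ge0$. Let $I_l$ be the set of columns with $n_{l-1}<j\le n_l$, and let $h_l$ be its map. Let $\Pi_l$ project onto the span of the columns with $j\le n_l$, with $\Pi_{-1}=0$. Define

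$$h=\sum_l(\Pi_l-\Pi_{l-1})h_l.$$

The summands have orthogonal ranges and depend on disjoint variables, so $h\in\mathcal H$.

For $j\in I_l$ we have $\varphi_j^*(h-h_l)=\varphi_j^*\Pi_{l-1}(h-h_l)$. The range of $\Pi_{l-1}$ has real dimension at most $2n_{l-1}$. The Poincaré inequality gives

$$\sum_{j\in I_l}\mathbb E|\varphi_j^*(h-h_l)|^2\le8\Lambda L^2n_{l-1}.$$

Let $s\in I_l$. Using boundedness of $q_j$ for $j\le n_{l-1}$ and Cauchy–Schwarz for the remaining terms, we get

$$\frac1s\sum_{j\le s}q_j(h)\le2^M\bar q+C\sqrt{n_{l-1}/s},$$

where $C$ does not depend on $M$.

For fixed $s$, the nonzero values of $n_{l-1}$ arising from different $i$ are distinct powers of two below $s$. The corresponding square roots $\sqrt{n_{l-1}/s}$ sum to less than four. By convexity, the average of the $M$ maps satisfies the bound $2^M\bar q+4C/M$ for every $s$. Let $M\to\infty$ slowly. □

## 6. MAIN RESULTS

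We can now prove the recovery guarantee and its converse.

**Theorem 6.1.** *Let $0<p<1/2$, $\Lambda\ge1$ and $\kappa>1$, and suppose that*

$$\Lambda\,\Delta(p)<1.$$

*There are $c>0$ and $N_0$, depending only on $p,\Lambda,\kappa$, with the following property. Let $\Phi\in\mathbb C^{d\times N}$ be a dictionary with $N\ge N_0$, $\|\Phi\|_2^2\le\Lambda$ and $\mu\le(\log N)^{-\kappa}$. Fix $\beta\in\mathbb C^N$ with $|\beta_j|=1$, and let $T$ be a uniformly random set of size $m\le pN$. With probability at least $1-2e^{-c/\mu}$, every $x$ with support $T$ and $\mathrm{sgn}(x_j)=\beta_j$ on $T$ satisfies*

$$\|x+u\|_1\ge\|x\|_1+c\|u\|_1\quad\text{for all }u\in\ker\Phi.$$

*In particular, $x$ is the unique solution of (P1).*

The failure probability decays faster than every power of $N$. By conditioning, the theorem also covers any distribution of phases independent of $T$.

*Proof.* We may assume that $\beta_j=1$ and $\ker\Phi\ne\{0\}$. Consider any sequence of dictionaries satisfying the hypotheses with $N\to\infty$. With the choices in (5), define

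$$R=\max_{u\in\mathcal Z}\sum_j\Big(2\chi_ju_j^--\varepsilon\,\mathrm{Re}\big(\overline{g_j''}\,u_j\big)\Big).$$

We first show that $\limsup\mathbb ER\le1$.

Fix $\theta$ and a large $k$. For large $N$, Lemma 5.5 gives $h\in\mathcal H$ with $\max_jq_j(h)\le\nu_k$. Write $\Phi^*h=y+e$, where $y_j$ is the point of $K_j$ nearest to $\varphi_j^*h$. The center and radius of $K_j$ are Lipschitz in $g_j$, so $e$ is $CL$-Lipschitz. Also $\|(|e_j|-\theta)_+\|_{L^2}\le2\nu_k$ for every $j$.

For $u\in\mathcal Z$ we have $(y+e)^*u=0$. Since $y_j\in K_j$,

$$-\|e\|_*\le\mathrm{Re}\,y^*u\le\sum_j\Big(|u_j|-2\chi_ju_j^-+\varepsilon\,\mathrm{Re}\big(\overline{g_j''}\,u_j\big)\Big).$$

Thus $R\le1+\|e\|_*$, and Lemma 4.4 gives

$$\limsup_{N\to\infty}\mathbb ER\le1+2\theta+2\nu_k+C\,C_0^k(\nu_k/\theta)^a.$$

By (7), the last two terms vanish as $k\to\infty$. Letting $\theta\to0$ proves the claim.

Next we extract a strict margin. The Sudakov–Fernique inequality [14, Theorem 2.2.3] states that, of two Gaussian processes with equal means, the one with smaller $L^2$ increments has the smaller expected supremum. Apply it conditionally on the $g_j'$. Since $u\mapsto u^-$ is 1-Lipschitz, for new independent standard normals $\gamma_j$ we obtain

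$$\mathbb E\max_{u\in\mathcal Z}\sum_j(2\chi_j+\varepsilon\gamma_j)u_j^-\le\mathbb ER\le1+o(1).\tag{8}$$

Choose $s$ with $\mathbb P\{\gamma>s\}=p/p'$, and put $T'=\{j:\chi_j=1,\ \gamma_j>s\}$. This set contains each index independently with probability $p$. Given $j\in T'$, the coefficient $2\chi_j+\varepsilon\gamma_j$ has mean $2+c_0$, where $c_0=\varepsilon\,\mathbb E[\gamma\mid\gamma>s]>0$. Given $j\notin T'$, its mean is nonnegative, because

$$\mathbb E\big[(2\chi_j+\varepsilon\gamma_j)\mathbf 1_{j\notin T'}\big]\ge2(p'-p)-\varepsilon\ge0.$$

Jensen's inequality conditional on $T'$ turns (8) into $(2+c_0)\,\mathbb E\,\Xi(T')\le1+o(1)$. The sequence of dictionaries was arbitrary. Hence there are $c_1>0$ and $N_0$ such that $\mathbb E\,\Xi(T')\le1/2-2c_1$ whenever $N\ge N_0$.

Every $u\in\mathcal Z$ satisfies $u=-(G-I)u$, so $\|u\|_\infty\le\mu$ and $\|u\|_2^2\le\mu$. Thus $\Xi$ extends to a convex $\sqrt\mu$-Lipschitz function of the indicator vector. The upper tail bound for convex Lipschitz functions of independent $[0,1]$-valued variables [12, Theorem 6.10] gives

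$$\mathbb P\{\Xi(T')>1/2-c_1\}\le e^{-c_1^2/(2\mu)}.$$

Finally, $|T'|\ge m$ with probability at least $1/2$. Conditionally on this event, a random $m$-element subset of $T'$ has the law of $T$. Since $\Xi$ is increasing, the same bound holds for $T$ with an extra factor of two. Lemma 5.1 completes the proof. □

**Theorem 6.2.** *Let $0<p<1/2$ and $0<\delta<\Delta(p)$. Consider real tight frames with $N\to\infty$, $d/N\to\delta$ and $\mu\to0$. Let $\beta\in\{\pm1\}^N$ satisfy $\|\Phi\beta\|_2=o(\sqrt N)$, and let $T$ be a uniformly random set of size $m\ge pN$. With probability tending to one, no vector with support $T$ and signs $\beta$ solves (P1).*

*Proof.* Assume that $\beta$ is the all-ones vector $\mathbf 1$. The projection onto $\ker\Phi$ is $P=I-(d/N)G$, and $\|P\mathbf 1-\mathbf 1\|_2=o(\sqrt N)$. For real $u$ and $s\in[0,1]$, put $f(u,s)=|u|-2su^-$. This is convex and 1-Lipschitz in $u$.

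Take $r,b,Y,\omega$ from Lemma 2.2, and put $U_0=\gamma-b-Y$. Checking the cases $\omega=0,1$ gives $rf(U_0,\omega)=YU_0$. Hence

$$\mathbb Ef(U_0,\omega)=0,\qquad\mathbb E\gamma U_0=\mathrm{Var}\,U_0=\Delta(p).$$

Subtracting a small positive multiple of $\omega$ from $U_0$ makes the first expectation negative. Now represent $\omega$ as the indicator of a half-line in $\gamma'$, and approximate in $L^2$. We obtain a smooth compactly supported $U(\gamma,\gamma')$ and a new Lipschitz function $\chi:\mathbb R\to[0,1]$ such that

$$\begin{gathered}\mathbb P\{\chi(\gamma')>0\}<p,\qquad\mathbb Ef(U,\chi(\gamma'))<0,\\\tau:=\mathbb E\gamma U>0,\qquad V:=\frac{\mathrm{Var}\,U}{\tau^2}-1<\frac{1-\delta}\delta.\end{gathered}$$

The last inequality uses $\Delta(p)>\delta$.

Run (3) over the reals, with scalar $g_j$ and

$$F_j^t(z,g_j)=\frac{U(z,g_j)-\mathbb EU}\tau-z,\qquad B=\frac P{1-\delta}-I.$$

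At independent standard normal inputs, $F_j^t$ has mean zero, variance $V$, and mean derivative zero in $z$. The matrix $B$ is diffuse, and

$$B^2=\frac\delta{1-\delta}I+\frac{2\delta-1}{1-\delta}B.$$

Let $z^0$ be standard Gaussian, and let $\zeta^t$ have independent entries of variance $1-V\delta/(1-\delta)$.

We show inductively that $\mathrm{Cov}\,z^t-I$ is diffuse. If so, step $t$ is balanced. By Lemma 4.3(i), $A=\mathrm{Cov}\,\xi^t-VI$ is diffuse, so $\mathrm{tr}\,A=o(N)$. Lemma 4.3(ii) then gives $\|A\|_F^2=o(N)$. Therefore

$$\mathrm{Cov}\,z^{t+1}-I=V\,\frac{2\delta-1}{1-\delta}\,B+BAB$$

is diffuse too.

Consider the null vector

$$u=\frac\tau{k(1-\delta)}\,P\sum_{t<k}\xi^t+(\mathbb EU)P\mathbf 1.$$

By telescoping, up to a deterministic error of norm $o(\sqrt N)$, it equals

$$\frac1k\sum_{t<k}U(z^t,g)+\frac\tau k\Big(z^k-z^0-\sum_{t<k}\zeta^t\Big).$$

Put $S=\sum_jf(u_j,\chi(g_j))$. Convexity and Lemma 4.3(i) give

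$$\limsup_{N\to\infty}\mathbb ES/N\le\mathbb Ef(U,\chi(\gamma'))+3\tau/\sqrt k,$$

which is negative for a large fixed $k$. The gradient of $S$ has norm at most $C(\sqrt N+\|u\|_2)$, so $\mathrm{Var}\,S=O(N)$. Thus $S<0$ with probability tending to one.

The set $\{j:\chi(g_j)>0\}$ is a Bernoulli set of density less than $p$. We can couple it with $T$ so that it lies in $T$ with probability tending to one. On both events, $\|u\|_1-2\sum_{j\in T}u_j^-\le S<0$, and Lemma 5.1 applies. □

Frames satisfying Theorem 6.2 exist for every $\delta\in(0,1)$. Choose $\lfloor\delta N\rfloor$ random nonconstant rows of a Walsh–Hadamard matrix and normalize the columns. Then $\Phi\mathbf 1=0$, and Hoeffding's inequality gives $\mu=O(\sqrt{\log N/N})$ with high probability. If $\Lambda\Delta(p)>1$, taking $1/\Lambda<\delta<\Delta(p)$ shows that the conclusion of Theorem 6.1 fails.

For a deterministic example, let $\Phi=[I\ \ H]$, where $H$ is the orthogonal Walsh–Hadamard matrix of order $d=4^l$. The vector $v=(1,1,1,-1)^{\otimes l}$ satisfies $Hv=v$, so $\beta=(v,-v)$ lies in $\ker\Phi$. If $\Delta(p)<1/2$, each fixed phase pattern is recovered with high probability at density $p$. If $\Delta(p)>1/2$, this particular pattern is not. Numerically, $\Delta(p)=1/2$ at $p\approx0.1665$, which corresponds to $m\approx0.333d$.
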